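# Nonconvex duality without augmenting functions: recovering the primal function from ordinary Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract** We study what the ordinary Lagrangians of a nonconvex problem with $m$ inequality constraints reveal about its primal function when there is a duality gap. For continuous data, we use chains in the Lagrangian level sets to define dual problems of orders $0,\dots,m$. Order $0$ is convexification, while order $m$ has no gap if and only if the primal function is lower semicontinuous at the origin. Our main result is a comparison theorem for bounded continuous data: a subset that reproduces the homology of these level sets through degree $m$, up to a shift $\eta$ in level, reproduces the whole primal function up to $(m+1)\eta$ in the objective and the constraints. Degree $m-1$ does not suffice. For linear functions of a positive semidefinite matrix of rank $r$ and prescribed spectrum, it follows that a subspace nearly preserves the nonconvex problem whenever it nearly preserves the ordinary dual function for projections of rank $r+m$. For fixed $m$ and matrices of norm at most one, $O((r/\epsilon)^{m/2})$ Lagrangian minimizations produce such a subspace with error $\epsilon$. For projections of rank $r$, this gives a randomized algorithm that finds $\epsilon$-feasible, $\epsilon$-optimal solutions for all feasible right-hand sides, with an arithmetic cost nearly linear in the data and polynomial in $r/\epsilon$.

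**Keywords** Duality gap · Lagrangian level sets · Homology · Dual algorithms

## 1 Introduction

Lagrangian duality describes a constrained problem through the hyperplanes that support the epigraph of its primal function (see [4]). These hyperplanes see only the closed convex hull of the epigraph, so a nonconvex problem usually has a duality gap. The standard remedy is to replace them by curved surfaces, as in Rockafellar and Wets [20]. Nedich and Ozdaglar [19] developed this remedy into a geometric framework. Under a recession condition, they showed that a large class of convex augmenting functions closes the gap when the primal function is lower semicontinuous at the origin, and they proposed dual algorithms for nonconvex problems as a use for such results.

Augmentation has a cost, however. One relaxes constraints because the ordinary Lagrangian is easy to minimize, for instance by an eigenvalue computation, and a nonlinear augmenting term generally destroys this structure. It is therefore natural to ask whether the nonconvex part of the epigraph can be recovered from the ordinary Lagrangians themselves.

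In this paper, we show that it can, and that the recovery is stable. Ordinary duality records only whether each Lagrangian level set is empty. For a problem with $m$ constraints, the missing information lies in the homology of these sets through degree $m$. We prove the following:

- *Strong duality.* For continuous data, there are dual values $q_0\le\dots\le q_m$, defined through the ordinary Lagrangians, such that $q_m$ is the primal optimal value exactly when the primal function is lower semicontinuous at the origin. No compactness or recession condition is needed (Proposition 2).
- *Comparison.* For bounded continuous data, a subset that reproduces the homology of every Lagrangian level set through degree $m$, with error $\eta$, reproduces the primal function with error $(m+1)\eta$ in the objective and the constraints (Proposition 3). In both results, $m$ cannot be lowered to $m-1$.
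- *From convex to nonconvex information.* For linear functions of a matrix $0\preceq Z\preceq I$ of rank $r$ and prescribed spectrum, the hypothesis of the comparison theorem follows from one inequality between ordinary dual functions at rank $r+m$ (Proposition 5).
- *A dual algorithm.* For fixed $m$ and data of norm at most one, $O((r/\epsilon)^{m/2})$ ordinary Lagrangian minimizations reduce these matrix problems, with additive error $\epsilon$, to a size independent of the dimension. For projections of rank $r$, a randomized algorithm solves the problem to this accuracy in nearly linear time, with polynomial dependence on $r/\epsilon$ (Propositions 6 and 7).

The closest work in optimization is that of Chandrasekaran et al. [6], who show that, on a compact domain, a continuous selection of Lagrangian minimizers forces the primal function to be convex. Our concern is with problems where it is not convex. Agrachev and Lerario [1] compute the homology of a set defined by quadratic inequalities through a spectral sequence over the multipliers, and Schapira [21] recovers a constructible function from Euler characteristics of hyperplane sections. Proposition 2 is in the spirit of these exact results. Its proof is a chain version of the excess demand lemma of Gale, Nikaido, and Debreu (see [11]), in the tradition of Eilenberg and Montgomery [10]. The accumulation of errors over degrees resembles that in the approximate nerve theorem of Govc and Skraba [12]. Our principal contributions are Propositions 3 and 5, which require no constraint qualification, genericity, or spectral gap.

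Optimization over projections with several linear criteria includes fair principal component analysis. Tantipongpipat et al. [22] solve it by semidefinite programming for two criteria. For $m+1$ criteria in dimension $n$, they either increase the rank by $O(\sqrt m)$ or use $(nr)^{O(m+r^2)}$ operations. For a fixed number of quadratic constraints, the algorithms of Barvinok [3] and Bienstock [5] are polynomial, with an exponent of $n$ that grows with $m$. These methods reach high accuracy, whereas ours is polynomial in $1/\epsilon$, like the nearly linear time method of Hazan and Koren [14] for the trust region problem, which has no duality gap.

Section 2 defines the dual problems, and Sect. 3 contains two lemmas. We prove the general theorems in Sect. 4. Sections 5 and 6 apply them to matrix problems and to dual algorithms.

### 1.1 Notation, terminology, and basics

We write $x'y$ for the inner product, $e$ for a vector of ones, and $t^+=\max\{t,0\}$. Vector inequalities, including strict ones, hold in every component. Unless indicated otherwise, $\|\cdot\|$ is the Euclidean or operator norm. The unit simplex of $\mathbb R^{m+1}$ is denoted by $\Delta$.

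Triangulations are finite. For a simplex $\tau$ of a triangulation, $\mathrm{st}(\tau)$ is the union of the closed simplices containing $\tau$. The *carrier* of a point is the smallest simplex containing it.

All chains and homology groups have coefficients in $\mathbb Z/2$ (see [13]). The support $|a|$ of a singular chain $a$ is the union of the images of its simplices. We use the Hopf trace formula in the following form. If $T$ triangulates a polytope and $\Gamma$ is a chain map of the simplicial chain complex of $T$ into itself that induces the identity on $H_0$, then the traces of $\Gamma$ sum to $1$. In particular, some simplex $\tau$ occurs in $\Gamma(\tau)$.

Constants in $O(\cdot)$ depend only on $m$. In exponents, they are absolute.

## 2 Geometric approach

In this section, we define the dual problems and the sense in which a subset can represent the Lagrangians.

### 2.1 Geometric primal and dual problems

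Let $X$ be a nonempty topological space, let $m\ge1$, and let $f_0,\dots,f_m:X\to\mathbb R$ be continuous. With $f=(f_1,\dots,f_m)$, the primal function and the primal optimal value are
$$p(u)=\inf_{x\in X,\ f(x)\le u}f_0(x),\qquad f^*=p(0).$$
We put $F=(f,f_0)$ and
$$V=\{v\in\mathbb R^m\times\mathbb R\mid F(x)<v\text{ for some }x\in X\}.$$
The set $V$ has the same closure as the epigraph of $p$. For $\lambda\in\Delta$, the normalized Lagrangian and its level sets are
$$L_\lambda(x)=\lambda'F(x),\qquad X(\lambda,t)=\{x\in X\mid L_\lambda(x)<t\}.$$

**Definition 1** Let $0\le k\le m$. A *$k$-section* of a vector $v$ in $X$ consists of a triangulation $T$ of $\Delta$ and a singular $j$-chain $a(\tau)$ in $X$ for each simplex $\tau$ of dimension $j\le k$, such that:

(a) If $\tau$ is a vertex, then $a(\tau)$ consists of an odd number of points.

(b) If $j\ge1$, then $\partial a(\tau)=a(\partial\tau)$, where $a$ is extended linearly.

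(c) We have $L_\lambda(x)<\lambda'v$ for all $x\in|a(\tau)|$ and $\lambda\in\mathrm{st}(\tau)$.

Thus a $0$-section supplies points in the Lagrangian level sets. A $1$-section also joins the points of neighboring multipliers by paths in these sets, a $2$-section fills the resulting loops, and so on.

Let $V_k$ be the set of vectors that have a $k$-section. The *dual problem of order $k$* is to find
$$q_k=\inf\{w\mid(0,w)\in\mathrm{cl}(V_k)\}.$$

**Proposition 1** (Weak duality) *We have $V\subset V_m\subset\dots\subset V_0=\mathrm{conv}(V)$. Consequently, $q_0\le\dots\le q_m\le f^*$.*

*Proof* If $F(x)<v$, assign $x$ to every vertex and the zero chain to every other simplex. This is an $m$-section of $v$. The inclusions $V_k\subset V_{k-1}$ follow by discarding the chains of dimension $k$.

If $v$ has a $0$-section, then the open sets $\{\lambda\mid L_\lambda(x)<\lambda'v\}$, $x\in X$, cover $\Delta$. Conversely, if they cover $\Delta$, every star of a sufficiently fine triangulation lies in one of them, which gives a $0$-section. They fail to cover $\Delta$ exactly when some $\lambda\in\Delta$ satisfies $\lambda'v\le\inf_XL_\lambda$. Since $\mathrm{conv}(V)$ is open and is preserved by adding nonnegative vectors, the separation theorem shows that this is equivalent to $v\notin\mathrm{conv}(V)$. □

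In particular, when $f_0$ is bounded below, $q_0$ is the optimal value of the ordinary Lagrangian dual.

### 2.2 Representative subsets

For $Y\subset X$, we write $Y(\lambda,t)=Y\cap X(\lambda,t)$, and we denote by $p_Y$ the primal function of the problem restricted to $Y$.

**Definition 2** A set $Y\subset X$ is *representative of order $k$ with error $\eta\ge0$* if the map
$$H_j\big(X(\lambda,t),Y(\lambda,t)\big)\to H_j\big(X(\lambda,t+\bar\eta),Y(\lambda,t+\bar\eta)\big)$$
induced by inclusion is zero for all $\lambda\in\Delta$, $t\in\mathbb R$, $\bar\eta>\eta$, and $0\le j\le k$.

Explicitly, let $z$ be a $j$-chain in $X(\lambda,t)$ whose boundary lies in $Y(\lambda,t)$. The definition asks that $z=a+\partial b$ for some chains $a$ in $Y(\lambda,t+\bar\eta)$ and $b$ in $X(\lambda,t+\bar\eta)$. This condition involves one unconstrained Lagrangian at a time, with no compatibility between different multipliers.

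## 3 Preliminary results

We first show that sections yield solutions of inequalities, and then that representative subsets contain sections.

### 3.1 Solutions from sections

**Lemma 1** *Let $v\in V_k$, and let $\Lambda\subset\Delta$ be a nonempty polytope of dimension at most $k$. Then some $x\in X$ satisfies $L_\lambda(x)<\lambda'v$ for all $\lambda\in\Lambda$.*

*Proof* Replacing $F$ by $F-v$, we may assume that $v=0$. Let $(T,a)$ be a $k$-section.

*Step 1* We transfer the section to $\Lambda$. Choose a triangulation $T'$ of $\Lambda$ each of whose simplices lies in a simplex of $T$. Send each vertex $z$ of $T'$ to a vertex $\chi(z)$ of its carrier in $T$. If a simplex $\rho'$ of $T'$ lies in a simplex $\rho$ of $T$, then $\chi$ sends all vertices of $\rho'$ to vertices of $\rho$. Hence $\chi$ is simplicial, and $\mathrm{st}(\tau)\subset\mathrm{st}(\chi(\tau))$ for every $\tau\in T'$.

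The composition of $a$ with the chain map of $\chi$ therefore satisfies (a)–(c) on $T'$. We denote it again by $a$. By compactness, there is a $\delta>0$ such that, for every $\tau\in T'$,
$$L_\lambda(x)<-\delta\qquad\text{for all }x\in|a(\tau)|,\ \lambda\in\mathrm{st}(\tau).\tag{1}$$

*Step 2* Suppose that the conclusion fails. By linearity, for each $x$ there is a vertex $z$ of $T'$ with $L_z(x)\ge0$. We can thus define a continuous map $\phi:X\to\Lambda$ by
$$\phi(x)=\frac{\sum_z(L_z(x)+\delta)^+\,z}{\sum_z(L_z(x)+\delta)^+},$$
where the sums run over the vertices of $T'$. We have $L_{\phi(x)}(x)>-\delta$, so Eq. (1) gives
$$\phi(x)\notin\mathrm{st}(\tau)\qquad\text{for all }x\in|a(\tau)|.\tag{2}$$

*Step 3* Let $\beta_z(x)$ be the barycentric coordinate of $\phi(x)$ at the vertex $z$ of $T'$. Choose a vertex $\psi(x)$ with $\beta_{\psi(x)}(x)\ge1/(k+1)$. Call a singular simplex *small* if each $\beta_z$ varies by less than $1/(k+1)$ on it. Barycentric subdivision is a chain map that fixes $0$-chains and does not enlarge supports. After applying it repeatedly to all $a(\tau)$, we may assume that their simplices are small.

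Let $\xi$ be a small simplex with vertices $x_0,\dots,x_j$. Then $\beta_{\psi(x_i)}(x_0)>0$ for all $i$, so every $\psi(x_i)$ is a vertex of the carrier of $\phi(x_0)$. Let $\Psi(\xi)$ be the simplex spanned by the $\psi(x_i)$ if they are distinct, and zero otherwise. As for any simplicial map, $\Psi$ commutes with $\partial$.

By (a), the chain map $\Psi\circ a$ induces the identity on $H_0(T')$. The trace formula yields a simplex $\tau$ and a simplex $\xi$ of $a(\tau)$ with $\Psi(\xi)=\tau$. The first vertex $x_0$ of $\xi$ lies in $|a(\tau)|$, and $\tau$ is a face of the carrier of $\phi(x_0)$. This contradicts Eq. (2). □

### 3.2 Sections in a representative subset

**Lemma 2** *Let $F$ be bounded, and let $Y$ be representative of order $k\le m$ with error $\eta$. Then, for every $\bar x\in X$ and $\epsilon>(k+1)\eta$, the vector $F(\bar x)+\epsilon e$ has a $k$-section in $Y$.*

*Proof* Definition 2 is unaffected by adding a constant vector to $F$, so we may assume that $F(\bar x)=0$. Choose $\bar\eta>\eta$ and $h>0$ such that the numbers $t_j=(j+1)(\bar\eta+h)$ satisfy $t_k+h\le\epsilon$. Since $F$ is bounded, there is a triangulation of $\Delta$ such that $|L_\lambda-L_{\tilde\lambda}|\le h$ on $X$ whenever $\lambda$ and $\tilde\lambda$ lie in a common simplex. Fix a point $\lambda_\tau$ in each simplex $\tau$.

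By induction on $j=\dim\tau\le k$, we construct a $j$-chain $a(\tau)$ in $Y(\lambda_\tau,t_j)$ and a $(j+1)$-chain $b(\tau)$ in $X(\lambda_\tau,t_j)$ such that
$$z(\tau)=a(\tau)+\partial b(\tau),\qquad\text{where}\quad z(\tau)=\begin{cases}\bar x,&j=0,\\ b(\partial\tau),&j\ge1.\end{cases}\tag{3}$$

For $j=0$, we have $\bar x\in X(\lambda_\tau,h)$, and Definition 2 provides the two chains. The boundary $\partial b(\tau)$ has an even number of points, so $a(\tau)$ has an odd number.

Let $j\ge1$. The chain $z(\tau)$ lies in $X(\lambda_\tau,t_{j-1}+h)$. Summing Eq. (3) over the facets of $\tau$, we obtain
$$\partial z(\tau)=a(\partial\tau)+z(\partial\tau).$$
The last term is $\bar x+\bar x=0$ if $j=1$, and $b(\partial\partial\tau)=0$ if $j\ge2$. Thus $\partial z(\tau)=a(\partial\tau)$, which lies in $Y(\lambda_\tau,t_{j-1}+h)$. Definition 2 gives chains satisfying Eq. (3) at the level $t_{j-1}+h+\bar\eta=t_j$. Taking boundaries in Eq. (3), we find $\partial a(\tau)=a(\partial\tau)$.

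Finally, if $\lambda\in\mathrm{st}(\tau)$, then $\lambda$ and $\lambda_\tau$ lie in a common simplex. Hence $L_\lambda<t_k+h\le\epsilon$ on $|a(\tau)|$, which is condition (c). □

## 4 Duality and comparison theorems

We can now characterize the absence of a gap at order $m$.

**Proposition 2** (Necessary and sufficient condition for zero duality gap) *For continuous $F$, we have $V_m=V$. Consequently, $q_m=f^*$ if and only if $p$ is lower semicontinuous at $0$.*

*Proof* Let $v\in V_m$, and apply Lemma 1 with $\Lambda=\Delta$. The inequalities at the vertices of $\Delta$ say that $F(x)<v$, so $v\in V$. Together with Proposition 1, this gives $V_m=V$. Hence $\mathrm{cl}(V_m)$ is the epigraph of the lower semicontinuous hull of $p$, and $q_m$ is the value of this hull at $0$. □

The dual problems of positive order are not easier than the primal problem in general. If $X$ is discrete, for example, a $1$-section assigns the same chain to all vertices, and already $V_1=V$. Their use is that they let us compare two constrained problems by examining only their Lagrangians.

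**Proposition 3** (Comparison theorem) *Let $F$ be bounded and continuous, and let $Y\subset X$ be representative of order $m$ with error $\eta$. Then, for every $x\in X$ and $\epsilon>(m+1)\eta$, there is a $y\in Y$ with $F(y)<F(x)+\epsilon e$. In particular,*
$$p_Y(u+\epsilon e)-\epsilon\le p(u)\le p_Y(u)\qquad\text{for all }u\in\mathbb R^m.$$
*If $Y$ is compact, some $y\in Y$ satisfies $F(y)\le F(x)+(m+1)\eta e$.*

*Proof* By Lemma 2, the vector $F(x)+\epsilon e$ has an $m$-section in $Y$. Proposition 2, applied to the space $Y$, provides $y$. Taking the infimum over the $x$ with $f(x)\le u$ gives the first inequality, and $Y\subset X$ gives the second. The last assertion follows by minimizing $\max_i(f_i(y)-f_i(x))$ over $Y$. □

The next example shows that the order $m$ is needed in both propositions.

*Example 1* Let $B$ and $S$ be the unit ball and the unit sphere of $\mathbb R^m$, and let $f(x)=x$ and $f_0(x)=-e'x$. Every Lagrangian is linear. Its level sets in $B$ and $S$ are therefore both empty, both contractible, or equal to $B$ and $S$. In each case, the relative homology vanishes in degrees below $m$. Thus $S$ is representative in $B$ of order $m-1$ with error $0$. Nevertheless, the optimal value is $0$ on $B$ and $1$ on $S$.

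For the problem on $S$, Lemma 2 with $\bar x=0$ gives $q_{m-1}\le0$, while $e'F=0$ gives $q_0\ge0$. Compactness makes the primal function lower semicontinuous. Hence
$$q_0=\dots=q_{m-1}=0,\qquad q_m=1.$$

We next relate the intermediate orders to augmenting functions. Order $k$ is at least as strong as any nondecreasing convex augmentation that is nonlinear in only $k$ directions. Here the linear term and the penalty parameter are absorbed into $\sigma$.

**Proposition 4** (Partial augmentation) *Let $f$ be bounded. Let $\sigma:\mathbb R^m\to\mathbb R$ be convex and nondecreasing, with $\sigma(0)=0$, and assume that all its subgradients lie in an affine set of dimension $k$. Then*
$$\inf_{x\in X}\{f_0(x)+\sigma(f(x))\}\le q_k.$$

*Proof* The subgradients of $\sigma$ at points of $f(X)$ lie in some box $[0,R]^m$. Let $M$ be the intersection of this box with the affine set. The vectors $(\mu,1)/(1+e'\mu)$, $\mu\in M$, form a polytope of dimension at most $k$. For $(u,w)\in V_k$, Lemma 1 gives an $x$ with
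$$f_0(x)+\mu'f(x)<w+\mu'u\qquad\text{for all }\mu\in M.$$
Take $\mu\in\partial\sigma(f(x))$. Since $\sigma(0)=0$, we have $\sigma(f(x))\le\mu'f(x)$. The infimum is therefore at most $w+R\|u\|_1$, and we pass to the closure of $V_k$. □

## 5 Application to matrices with prescribed spectrum

In this section, we derive the hypothesis of Proposition 3 from an inequality between ordinary dual functions. Let $A_0,\dots,A_m$ be real symmetric $n\times n$ matrices, and let
$$f_i(Z)=\mathrm{tr}(A_iZ),\qquad A(\lambda)=\sum_{i=0}^m\lambda_iA_i.$$
Fix $r\ge1$ with $s=r+m\le n$, and denote by $\mathcal P_s$ the set of orthogonal projections of rank $s$. The ordinary dual function on $\mathcal P_s$ is
$$D(\lambda)=\min_{P\in\mathcal P_s}\mathrm{tr}(A(\lambda)P),$$
which is the sum of the $s$ smallest eigenvalues of $A(\lambda)$. For a subspace $W$ of dimension at least $s$, let $D_W(\lambda)$ be the same minimum over the projections with range in $W$.

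**Proposition 5** (Convex information at rank $r+m$ controls rank $r$) *Assume that $D_W(\lambda)\le D(\lambda)+\eta$ for all $\lambda\in\Delta$. Then, for every symmetric $Z$ with $0\preceq Z\preceq I$ and rank at most $r$, there is a symmetric $\tilde Z$ with the same eigenvalues and with range in $W$ such that*
$$F(\tilde Z)\le F(Z)+(m+1)\eta e.$$

We need two groups of classical facts. First, let $B$ and $Z$ be symmetric. The function $\Omega\mapsto\mathrm{tr}(B\exp(\Omega)Z\exp(-\Omega))$ of a skew-symmetric matrix is stationary at $0$ exactly when $B$ and $Z$ commute. In a common eigenbasis, with eigenvalues $\theta_i$ for $B$ and $\zeta_i$ for $Z$, its second-order term is then
$$\sum_{i<j}(\zeta_i-\zeta_j)(\theta_j-\theta_i)\,\Omega_{ij}^2.\tag{4}$$

Second, let $X$ be the manifold of $r$-tuples $(P_1,\dots,P_r)$ of mutually orthogonal projections of rank one, and let $U_l$ be the range of $P_1+\dots+P_l$. Given an ordered orthonormal basis, let $E_j$ be the span of its first $j$ vectors. For an injection $\pi:\{1,\dots,r\}\to\{1,\dots,n\}$, the *Schubert cell* $C_\pi$ consists of the tuples with
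$$\dim(U_l\cap E_j)=\#\{i\le l\mid\pi(i)\le j\}\qquad\text{for all }l,j.$$
Its dimension is
$$|\pi|=\sum_{l=1}^r\#\big\{j<\pi(l)\ \big|\ j\notin\{\pi(1),\dots,\pi(l-1)\}\big\}.$$
These cells form a cell decomposition of $X$ whose boundary maps vanish modulo $2$ (see [9]). Their closures thus carry classes $[\pi]$ that form a basis of $H_*(X)$. The classes do not depend on the orthonormal basis, because the rotation group is connected.

*Proof of Proposition 5* Let $\omega_1\ge\dots\ge\omega_r$ be the $r$ largest eigenvalues of $Z$. We regard $F$ as a function on $X$ by evaluating it at $\sum_l\omega_lP_l$. Let $Y$ be the compact set of tuples with $U_r\subset W$. By Proposition 3, it suffices to show that $Y$ is representative of order $m$ with error $\eta$.

Fix $\lambda$, put $B=A(\lambda)$ and $L=L_\lambda$, and write $X(t)$ and $Y(t)$ for the level sets. Let $\theta_j$ and $\tilde\theta_j$ be the eigenvalues, in increasing order, of $B$ and of its compression to $W$. We have $\tilde\theta_j\ge\theta_j$ by interlacing, and the hypothesis reads
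$$\sum_{j=1}^s(\tilde\theta_j-\theta_j)\le\eta.\tag{5}$$
Put $\theta_\pi=\sum_l\omega_l\theta_{\pi(l)}$, and define $\tilde\theta_\pi$ similarly. In Steps 1–3, we assume that both spectra are simple and that $\omega_1>\dots>\omega_r>0$.

*Step 1* We show that $H_*(X(t))\to H_*(X)$ is injective, with image spanned by the classes $[\pi]$ such that $\theta_\pi<t$.

By Eq. (4), $L$ is a Morse function with one critical point for each $\pi$, of value $\theta_\pi$. Let $J$ be the image of the map. The exact sequence of the pair and the Morse inequalities [16] give
$$\dim H_*(X)\le\dim J+\dim H_*(X,X(t)),$$
$$\dim J\le\dim H_*(X(t))\le\#\{\pi\mid\theta_\pi<t\},\qquad\dim H_*(X,X(t))\le\#\{\pi\mid\theta_\pi\ge t\}.$$
Since $\dim H_*(X)$ is the total number of injections, all these inequalities are equalities. This proves injectivity and determines $\dim J$.

Now form the cells from the eigenbasis of $B$. On $C_\pi$, the space $U_l$ has an orthonormal basis with one vector in each of $E_{\pi(1)},\dots,E_{\pi(l)}$. As observed by Hersch and Zwahlen [15], this implies
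$$\mathrm{tr}\big(B(P_1+\dots+P_l)\big)\le\theta_{\pi(1)}+\dots+\theta_{\pi(l)}.$$
Multiplying by $\omega_l-\omega_{l+1}$, with $\omega_{r+1}=0$, and summing, we obtain
$$L\le\theta_\pi\qquad\text{on }\mathrm{cl}(C_\pi).\tag{6}$$
Hence $J$ contains every $[\pi]$ with $\theta_\pi<t$. By the dimension count, these classes span $J$.

*Step 2* Form the cells instead from the eigenbasis of the compression, completed to a basis of $\mathbb R^n$. Then $Y$ is a subcomplex, so $H_*(Y)\to H_*(X)$ is injective. Step 1, applied within $W$, shows that $H_*(Y(t))\to H_*(X)$ is injective as well.

Suppose that $|\pi|\le m$. The $l$th term in the definition of $|\pi|$ is at least $\pi(l)-l$, so $\pi(l)\le r+m=s$ for all $l$. The closure of the new cell $C_\pi$ therefore lies in $Y$. By Eqs. (5) and (6), and since $\omega_l\le1$, we have $L\le\tilde\theta_\pi\le\theta_\pi+\eta$ on it. Thus, if $\theta_\pi<t$, the class $[\pi]$ comes from $H_*(Y(t+\eta))$.

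*Step 3* Let $j\le m$. By Step 2, the map $H_{j-1}(Y(t))\to H_{j-1}(X(t))$ is injective. Hence every class in $H_j(X(t),Y(t))$ comes from some $\alpha\in H_j(X(t))$. By Steps 1 and 2, some class in $H_j(Y(t+\eta))$ has the same image in $H_j(X)$ as $\alpha$. By the injectivity in Step 1, the two classes already agree in $H_j(X(t+\eta))$. The image of $\alpha$ in $H_j(X(t+\eta),Y(t+\eta))$ is therefore zero.

*Step 4* In the general case, let $\bar\eta>\eta$ and $\kappa=(\bar\eta-\eta)/3$. Perturb $B$ and the weights so that both spectra are simple and $1\ge\omega_1>\dots>\omega_r>0$. We can do this so that $L$ changes by at most $\kappa$ and Eq. (5) holds with $\eta+\kappa$. The inclusion of the original pair at level $t$ into the original pair at level $t+\bar\eta$ factors through the perturbed pairs at levels $t+\kappa$ and $t+\eta+2\kappa$. By Step 3, it induces zero in degrees at most $m$. □

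It is essential that the hypothesis concerns a rank larger than $r$.

*Example 2* Let $m=2$, $r=1$, and, for three angles $\alpha_0,\alpha_1,\alpha_2$ equally spaced on the circle, let
$$A_i=\begin{pmatrix}\cos\alpha_i&\sin\alpha_i&0\\ \sin\alpha_i&-\cos\alpha_i&0\\0&0&1/4\end{pmatrix}.$$
The span $W$ of the first two coordinate vectors contains the range of every minimizer of every Lagrangian on $\mathcal P_1$. Yet $\max_if_i(P)\ge1/2$ for all $P\in\mathcal P_1$ with range in $W$, while the third coordinate vector gives $F=e/4$.

## 6 Application to dual algorithms

In this section, we construct the subspace $W$ from ordinary Lagrangian minimizations and then solve the restricted problem. We use the following normalization.

**Assumption 1** The number $m$ is fixed, $\|A_i\|\le1$ for all $i$, $r+m<n$, and $0<\epsilon\le1/2$.

We count arithmetic operations on real numbers. As in [18], diagonalizing a symmetric matrix of order $N$ is charged $O(N^3)$ operations.

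### 6.1 Choice of multipliers

An *$\eta$-minimization* at $\lambda$ returns some $P\in\mathcal P_s$ with $\lambda'F(P)\le D(\lambda)+\eta$. We choose the multipliers by an adaptive version of Dudley's approximation of convex bodies [8].

**Proposition 6** (Number of Lagrangian minimizations) *Let Assumption 1 hold, and let $\eta=\epsilon/(4m+4)$.*

(a) *With $O((r/\epsilon)^{m/2})$ $\eta$-minimizations, one can construct a subspace $W$ of dimension $O(r(r/\epsilon)^{m/2})$ for which the conclusion of Proposition 5 holds in the form $F(\tilde Z)\le F(Z)+\epsilon e$.*

(b) *For $r=1$ and all small $\epsilon$, there are instances in which every subspace with this property has dimension at least a positive constant, depending on $m$, times $\epsilon^{-m/2}$.*

*Proof* (a) Let $\alpha=\eta/s$ and $\bar D=D/s$. For each returned projection $P$, we record $g=F(P)/s\in[-1,1]^{m+1}$. Let $M(\lambda)$ be the minimum of $\lambda'g$ over the vectors recorded so far. Let $\Pi$ be the orthogonal projection onto $e^\perp$. The set
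$$S=\{\lambda-\Pi g\mid\lambda\in\Delta,\ g\in[-1,1]^{m+1}\}$$
is a bounded subset of an $m$-dimensional plane, so it has a $\sqrt\alpha$-net with $O(\alpha^{-m/2})$ points.

After one initial minimization, we process the points $z$ of the net in turn. We compute the maximizer $\hat\lambda$ of $M(\lambda)-\|\lambda-z\|^2/2$ over $\Delta$, perform an $\eta$-minimization there, and record its vector $g$. The call is *final* if $\hat\lambda'g\ge M(\hat\lambda)-2\alpha$, where $M$ is taken before recording $g$. After a final call we move to the next $z$, and otherwise we repeat.

Let $(\lambda_2,g_2)$ belong to a call that is not final, and let $(\lambda_1,g_1)$ belong to an earlier call. Then $\lambda_2'(g_1-g_2)>2\alpha$ and $\lambda_1'(g_1-g_2)\le\alpha$. Therefore
$$\|(\lambda_2-\Pi g_2)-(\lambda_1-\Pi g_1)\|^2\ge4(\lambda_2-\lambda_1)'(g_1-g_2)>4\alpha.$$
Packing in $S$ bounds the number of such calls by $O(\alpha^{-m/2})$. There is one final call per net point, so the total has the same order.

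Now fix $\lambda\in\Delta$, and let $g^*$ be the vector of an exact minimizer at $\lambda$. Choose a net point $z$ within $\sqrt\alpha$ of $z^*=\lambda-\Pi g^*$. At the final call for $z$, with $y=\hat\lambda-\lambda$, we have
$$M(\hat\lambda)\le\bar D(\hat\lambda)+3\alpha\le\bar D(\lambda)+y'g^*+3\alpha.$$
Using the maximality of $\hat\lambda$ and the identity $y'g^*=y'(\lambda-z^*)$, we obtain
$$\begin{aligned}M(\lambda)&\le M(\hat\lambda)-y'(\lambda-z)-\tfrac12\|y\|^2\\&\le\bar D(\lambda)+3\alpha+y'(z-z^*)-\tfrac12\|y\|^2\le\bar D(\lambda)+4\alpha.\end{aligned}$$
The span $W$ of all returned ranges thus satisfies $D_W\le D+4\eta$, and Proposition 5 applies.

(b) Choose unit vectors $v_1,\dots,v_n\le0$ in $\mathbb R^{m+1}$ with $1-v_i'v_j\ge2\epsilon\sqrt{m+1}$ for $i\ne j$. This is possible with $n$ of order $\epsilon^{-m/2}$. Take diagonal matrices such that $F(xx')=\sum_jx_j^2v_j$. For each $i$, the subspace $W$ must contain a unit vector $x$ with $F(xx')\le v_i+\epsilon e$. Multiplying by $-v_i'$, we find
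$$\sum_jx_j^2(1-v_i'v_j)\le\epsilon\sqrt{m+1},$$
so that $x_i^2\ge1/2$. Every diagonal entry of the projection onto $W$ is then at least $1/2$, and $\dim W\ge n/2$. □

### 6.2 The restricted problem

From now on, we consider projections of rank $r$. A finite list in $\mathcal P_r$ is an *$\epsilon$-cover* if, for every $P\in\mathcal P_r$, some member $\tilde P$ satisfies $F(\tilde P)\le F(P)+\epsilon e$.

The next proof combines an eigenvalue spacing estimate in the spirit of Minami [17] with the classical bound on the index of the Lagrangian at a constrained minimum (see [2]). We prove the forms that we need.

**Lemma 3** *For symmetric matrices $A_i$ of order $N\ge r+m$ and norm at most one, an $\epsilon$-cover can be computed with probability at least $0.9$ in $O\big((N/\epsilon)^{O(m)}(r/\epsilon)^{O(m^2)}\big)$ operations.*

*Proof* Let $\delta=\epsilon/(4r)$, and let $G$ be diagonal with independent entries uniform on $[0,\delta]$. Put $B(\lambda)=A(\lambda)+G$ and $\hat f_i(P)=\mathrm{tr}((A_i+G)P)$. Then $f_i\le\hat f_i\le f_i+\epsilon/4$ on $\mathcal P_r$.

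*Step 1* Let $K=2m+2$ and $\gamma=\kappa\delta^2/N^4$, where $\kappa>0$ is a small constant depending on $m$. We show that, with probability at least $0.9$, no $B(\lambda)$ has $K$ eigenvalues in an interval of length $\gamma$.

Fix a symmetric matrix $C$. If $C+G$ has $K$ eigenvalues in $[-3\gamma,3\gamma]$, then $\|(C+G)U\|\le3\gamma$ for some matrix $U$ with $K$ orthonormal columns. Choose a set $S$ of $K$ rows that maximizes $|\det U_S|$. By Cramer's rule, the entries of $UU_S^{-1}$ are at most one in absolute value, so $\|U_S^{-1}\|\le\sqrt{NK}$.

Suppose that $G$ and $\tilde G$ agree outside $S$ and admit such matrices $U$ and $\tilde U$ for the same $S$. Then
$$\tilde U_S'(G-\tilde G)_{SS}\,U_S=\tilde U'(C+G)U-\big((C+\tilde G)\tilde U\big)'U$$
has norm at most $6\gamma$, and hence $\|G-\tilde G\|\le6\gamma NK$. Conditioning on the entries outside $S$ and summing over $S$, we bound the probability for the fixed $C$ by $(6KN^2\gamma/\delta)^K$.

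We apply this to $C=A(\lambda)-\theta I$, with $\lambda$ in a $\gamma$-net of $\Delta$ for $\|\cdot\|_1$ and $\theta$ in a $\gamma$-net of $[-2,2]$. If any $B(\lambda)$ has $K$ eigenvalues in an interval of length $\gamma$, one of these events occurs. The total probability is $O((\gamma N^4/\delta^2)^{m+1})$, which is at most $0.1$ for small $\kappa$. We assume from now on that none of the events occurs.

*Step 2* Fix $P^*\in\mathcal P_r$, and let $c=4\log(m+1)/\epsilon$. Let $P$ minimize
$$\Phi(P)=\frac1c\log\sum_{i=0}^m\exp\big(c(\hat f_i(P)-\hat f_i(P^*))\big)$$
over $\mathcal P_r$. Since $\Phi(P)\le\Phi(P^*)=\epsilon/4$, we have
$$F(P)\le F(P^*)+(\epsilon/2)e.\tag{7}$$

Let $\lambda\in\Delta$ be proportional to the exponentials at $P$. Stationarity shows that $P$ commutes with $B(\lambda)$. In the variable $\Omega$ of Eq. (4), the Hessians of $\Phi$ and of $\sum_i\lambda_i\hat f_i$ agree on the subspace where the derivatives of $\hat f_0,\dots,\hat f_m$ coincide. This subspace has codimension at most $m$, so the second Hessian has at most $m$ negative eigenvalues.

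Take a common eigenbasis, with eigenvalues $\theta_1\le\dots\le\theta_N$ for $B(\lambda)$, and let $\mathcal I$ index the vectors in the range of $P$. By Eq. (4),
$$\#\{(i,j)\mid i\in\mathcal I,\ j\notin\mathcal I,\ \theta_j<\theta_i\}\le m.\tag{8}$$

If $r\le3m$, put $a=0$. Otherwise, Step 1 gives an $a\in[r-3m,r-m]$ with $\theta_{a+1}-\theta_a\ge\gamma/K$. Similarly, put $b=N$ if $N\le r+3m$, and otherwise choose $b\in[r+m,r+3m]$ with $\theta_{b+1}-\theta_b\ge\gamma/K$.

If some $j\le a$ were missing from $\mathcal I$, then $\mathcal I$ would contain at least $r-a+1>m$ indices above $a$. If $\mathcal I$ contained some $i>b$, it would miss at least $b-r+1>m$ indices up to $b$. Both cases contradict Eq. (8). Writing $E_j$ for the span of the first $j$ eigenvectors, we conclude that
$$E_a\subset\mathrm{range}(P)\subset E_b.\tag{9}$$

*Step 3* We construct the list. Let $h=\kappa'\gamma\epsilon/r$, where $\kappa'>0$ is a small constant depending on $m$. For each $\hat\lambda$ in an $h$-net of $\Delta$ for $\|\cdot\|_1$, diagonalize $B(\hat\lambda)$, and let $\hat E_j$ be the span of its first $j$ eigenvectors. For all $a,b\in\{0,\dots,N\}$ with $r-3m\le a\le r\le b\le r+3m$, list an $\epsilon/(8r)$-net of the projections in $\mathcal P_r$ whose range lies between $\hat E_a$ and $\hat E_b$. These projections correspond to subspaces of a space of dimension at most $6m$. Orthonormalizing the matrices of a grid gives such a net with $O((r/\epsilon)^{O(m^2)})$ members, which yields the stated cost.

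Return to $P,\lambda,a,b$ from Step 2, and take $\hat\lambda$ within $h$ of $\lambda$. Let $\Pi_1,\Pi_2,\Pi_3$ be the spectral projections of $B(\lambda)$ for the three blocks of indices separated by $a$ and $b$, and define $\hat\Pi_l$ likewise for $B(\hat\lambda)$. The blocks are separated by gaps of at least $\gamma/K$, so the Davis–Kahan theorem [7] gives $\|\hat\Pi_l-\Pi_l\|=O(h/\gamma)$.

The matrix $R=\sum_l\hat\Pi_l\Pi_l$ therefore satisfies $\|R-I\|=O(h/\gamma)$. For small $\kappa'$, it is invertible and maps $E_a$ onto $\hat E_a$ and $E_b$ onto $\hat E_b$. By Eq. (9), the image under $R$ of the range of $P$ lies between $\hat E_a$ and $\hat E_b$. Again for small $\kappa'$, the projection onto this image is within $\epsilon/(8r)$ of $P$. Hence some listed $\tilde P$ satisfies $\|\tilde P-P\|\le\epsilon/(4r)$. Since $\tilde P-P$ has rank at most $2r$, we have $|f_i(\tilde P)-f_i(P)|\le\epsilon/2$ for all $i$. Equation (7) completes the proof. □

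### 6.3 Complexity of the method

Let $\nu$ be $n$ plus the total number of nonzero entries of $A_0,\dots,A_m$.

**Proposition 7** (Global optimization in nearly linear time) *Under Assumption 1, a randomized algorithm computes an $\epsilon$-cover of $\mathcal P_r$, given by orthonormal bases, with probability at least $0.8$ in*
$$O\big(\nu\log^2n\cdot(r/\epsilon)^{O(m^2)}\big)$$
*operations. For every $u$ with $p(u)<\infty$, the cover contains a projection $P$ of rank exactly $r$ such that*
$$f(P)\le u+\epsilon e,\qquad f_0(P)\le p(u)+\epsilon.$$

*Proof* We apply Proposition 6 with $\epsilon/2$, compress the $A_i$ to $W$, and apply Lemma 3 with $\epsilon/2$. Since $\dim W=O((r/\epsilon)^{O(m)})$, the compression, the work in Lemma 3, and the output fit within the stated bound. So do the quadratic programs defining the multipliers $\hat\lambda$, which can be solved by enumerating sets of at most $m+1$ active constraints. It remains to implement the $\eta$-minimizations.

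We use Theorem 1 of Musco and Musco [18]. For an $n\times n$ matrix $C$ with singular values $\varsigma_1\ge\varsigma_2\ge\cdots$ and a tolerance $\zeta\in(0,1)$, their block Krylov method uses $O(\zeta^{-1/2}\log n)$ iterations. With probability at least $0.99$, it returns orthonormal vectors $z_1,\dots,z_s$ such that $|z_i'CC'z_i-\varsigma_i^2|\le\zeta\varsigma_{s+1}^2$ for all $i$.

Take $C=2I-A(\lambda)$, whose eigenvalues lie in $[1,3]$. Let $P=\sum_iz_iz_i'$, and let $P_{ii}$ be its diagonal entries in the eigenbasis of $C$. For $l=1,2$, we have
$$\sum_{i\le s}\varsigma_i^l-\mathrm{tr}(C^lP)=\sum_{i\le s}(\varsigma_i^l-\varsigma_s^l)(1-P_{ii})+\sum_{i>s}(\varsigma_s^l-\varsigma_i^l)P_{ii}.$$
Each term for $l=1$ is at most half the corresponding term for $l=2$. Therefore $\lambda'F(P)-D(\lambda)\le9s\zeta/2$, and $\zeta=\eta/(5s)$ suffices. Including orthogonalization, one run costs $O(\nu\log^2n\cdot(r/\epsilon)^{O(1)})$ operations.

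For each call, we keep the best of $O(\log(r/\epsilon))$ independent runs, and we abort if the number of calls exceeds the bound of Proposition 6. All calls then succeed with probability at least $0.9$. Together with Lemma 3, this proves the first assertion. The second follows by applying the definition of a cover to an optimal solution for $u$. □

The same list solves the penalized problems considered in [19]. If $\sigma$ is nondecreasing and $M$-Lipschitz for the maximum norm, the minimum of $f_0+c\sigma(f)$ over the list is within $(1+cM)\epsilon$ of its global minimum on $\mathcal P_r$, for every $c\ge0$.

## 7 Conclusions

We have shown that the information lost in a duality gap remains in the level sets of the ordinary Lagrangians. For $m$ constraints and bounded continuous data, a subset that reproduces their homology through degree $m$ reproduces the primal function in a stable way, and no lower degree has this property. For matrices with prescribed spectrum, the required information is supplied by ordinary Lagrangian minimizations with $m$ additional eigenvectors.

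The general theorems do not by themselves give efficient algorithms. Our algorithm is restricted to projections and a fixed number of constraints, and it allows an additive violation of those constraints. It would be of interest to find other classes in which representative subsets can be generated by a Lagrangian solver, and to determine the best constant in Proposition 3.
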